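# Learning Temporal Tasks in Stochastic Games with Polynomially Many Samples and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free learning of controllers for linear temporal logic (LTL) tasks in unknown turn-based stochastic games. Bozkurt, Wang, Zavlanos and Pajic reduced this problem to a discounted game on which minimax-Q converges to an optimal strategy, provided an unspecified parameter is small enough. The horizon of that game is exponential in the number of colors of the parity automaton. We give a different model-free learner for the same rewards and discount factors. Suppose the product game has $n$ states, action set $A$, and nonzero transition probabilities at least $p$. The learner finds a $\delta$-optimal strategy from $\tilde O(n^{11}|A|/(p\delta^2))$ sampled transitions, using $\tilde O(n)$ bits of memory and quasi-polynomial time. These bounds involve no horizon, mixing time or number of colors. A version without input parameters almost surely outputs only optimal strategies from some point on. We also show that every reward design that reads only colors and approximates the satisfaction probability needs an exponential horizon.

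## I. Introduction

LTL describes control tasks that never terminate, such as patrolling a region while avoiding hazards. If the environment is both random and hostile, the controller plays a stochastic game (SG) against it and seeks the largest worst-case probability of completing the task. When the dynamics are unknown, a strategy has to be learned from observed transitions.

Most finite-sample methods for such objectives estimate the transition function, in Markov decision processes (MDPs) [8], [9] as well as in games [7]. Values are stable under small relative changes of the transition probabilities [13], [14], so polynomially many samples of each state-action pair yield an adequate model. The polynomial depends on the least transition probability, and some such assumption is unavoidable [12]. A model, however, can need memory quadratic in the number of states. Following [6], we understand *model-free* as a restriction on memory: the learner should use about as much as a Q-table, or less.

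Two model-free methods cover all LTL tasks in SGs, those of Hahn et al. [2] and Bozkurt et al. [1]. Both translate the task into a parity automaton with $\kappa$ colors and give color $c$ a stopping rate $\varepsilon^{\kappa-c}$. Such hierarchies of discounts go back to [3], [4]. The main theorem of [1] (Theorem 3 there) says that, for small enough $\varepsilon$, minimax-Q on a multilevel version of this game converges to an optimal strategy. It gives neither the threshold for $\varepsilon$ nor a sample bound, and the horizon can reach $\varepsilon^{-\kappa}$.

Later work has not removed this exponential cost. Berthon, Katoen and Zhou [5] gave explicit stopping rates, which are exponentially small. For reachability, the bounds of Asadi, Chatterjee and Kebis [10] for games depend on an expected distance to the target. Chang and Bansal [11] prove asymptotic model-free convergence for a class of MDPs without end components.

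We prove that every LTL task in every SG can be learned with polynomially many samples and memory near-linear in the number of product states (Theorem 3). We know of no earlier result of this kind that is free of horizon and mixing parameters, even for reachability in MDPs. It also yields the convergence guarantee of [1] without an unknown threshold (Corollary 1).

The learner keeps the rewards of [1] but uses only the *signs* of sampled Bellman residuals. We show that these signs guide a search towards the value even when the sampling noise is exponentially larger than the rewards. We also show that polylogarithmically many bits per state suffice to describe the vectors needed in this argument.

Several ingredients come from earlier work. The perturbation estimate uses the forest formula [21], as in [13]. The encoding of vectors adapts the idea behind succinct progress measures [19]. The search is a variant of OpenAI's recursive price search [15], for which we follow Comin's account [16]. Its experts, medians and analysis by masses and thresholds come from there, and [16] also samples the experts. To save memory, we let each recursive call start with fresh weights, compensate with larger experts, and store prices implicitly. Related polynomial query bounds for exact oracles appear in [17], [18].

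Section II states the problem. Section III reduces it to a search with sign queries, which Section IV carries out in small memory. Section V gives the learner. Section VI proves the lower bound for reward designs, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Stochastic Games

**Definition 1.** A *stochastic game* $\mathcal G$ has a finite state set $S$, divided between the controller and the adversary, an initial state $s_0$, nonempty action sets $A(s)\subseteq A$, and a labeling $L:S\to2^{\mathrm{AP}}$. In state $s$ the owner picks $a\in A(s)$, and the next state is drawn from a distribution $P(s,a,\cdot)$.

Let $p_{\min}$ be the least nonzero transition probability. Strategies may use history and randomization. A *pure memoryless* strategy fixes one action in each state of its owner. A pair $(s,a)$ is *consistent* with such a strategy if $s$ belongs to the opponent or $a$ is the action fixed at $s$.

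Two pure memoryless strategies induce a Markov chain. Almost surely its path enters a bottom strongly connected component (BSCC) and visits all states of that component infinitely often.

### B. LTL Tasks and Product Games

An LTL formula $\varphi$ can be translated into a deterministic parity automaton [24] with state set $Q$ and transitions colored by $\{0,\dots,\kappa-1\}$. The *product game* $\mathcal G^\times$ has states $S\times Q$. From $\langle s,q\rangle$, the first component moves as in $\mathcal G$ and the second reads $L(s)$. The color $C(\langle s,q\rangle)$ is that of this automaton transition.

A path satisfies $\varphi$ exactly when the largest color seen infinitely often is odd. A memoryless strategy in $\mathcal G^\times$ induces a strategy in $\mathcal G$ with memory $Q$ and the same guarantee [1, Lemmas 1 and 2].

From now on we work in $\mathcal G^\times$, number its states $1,\dots,n$, and write $P$ for its transition function. We assume $n,|A|\ge2$. After renumbering the colors in a way that preserves order and parity, $\kappa\le2n$. Define

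$$V_\mu(s)=\inf_\nu \Pr\nolimits_{\mu,\nu}(s\models\varphi),\qquad V(s)=\sup_\mu V_\mu(s).$$

Each player has a pure memoryless strategy that is optimal from all states [20]: one guarantees probability at least $V$, the other at most $V$. Inequalities between vectors are coordinatewise.

### C. Problem Statement

The states, actions, owners and colors are read-only input. The function $P$ is unknown. A *sample* is an independent draw from $P(s,a,\cdot)$ for a pair chosen by the learner. *Memory* counts all writable bits, including scratch space.

A simulator supplies a sample in one call. Along trajectories, the learner obtains one by waiting for the next execution of the corresponding pair of $\mathcal G$. This works whenever exploration tries every pair infinitely often, which is the condition that minimax-Q needs in [1]. If the expected wait is always at most $W$, the expected number of steps is at most $W$ times the number of samples.

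**Problem 1.** Given $p,\delta,\beta\in(0,1)$ with $p\le p_{\min}$, find with probability at least $1-\beta$ a strategy $\mu$ such that $V_\mu\ge V-\delta$, using few samples and little memory.

We put $\Lambda=n|A|/(p\delta\beta)$. The notation $\tilde O$ hides a fixed power of $\log\Lambda$.

## III. Reduction from LTL Specifications to Sign Queries

In this section $p\le p_{\min}$, and $\eta\in(0,1]$ is a power of two. Define $\rho,\varepsilon,M,E$ by

$$
\begin{aligned}
\rho&=\frac{\eta}{4n}, & \log_2\frac1\varepsilon&=n\Big\lceil\log_2\frac1p\Big\rceil+\Big\lceil\log_2\frac{2n}{\eta}\Big\rceil,\\
M&=\Big\lceil\log_2\frac{4n^2}{\rho}\Big\rceil, & 2^{-E}&=\frac{\varepsilon^\kappa\eta}{8}.
\end{aligned}\tag{1}
$$

### A. Returns and Sign Queries

Let $\lambda(s)=\varepsilon^{\kappa-C(s)}$. Let $\chi(s)$ be $1$ if $C(s)$ is odd and $0$ otherwise. The reward and discount factor of [1] are $\lambda(s)\chi(s)$ and $1-\lambda(s)$. Equivalently, each visit to $s$ stops the play with probability $\lambda(s)$, and the payoff is then $\chi(s)$. Write $v_{\mu,\nu}(s)$ for the expected payoff.

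For $x\in\mathbb R^n$ and an estimate $\hat P$ of $P$, the Bellman residual is

$$
\operatorname{res}(x;s,a)=\lambda(s)\big(\chi(s)-x_s\big)+\big(1-\lambda(s)\big)\sum_{s'}\hat P(s,a,s')(x_{s'}-x_s).\tag{2}
$$

**Definition 2.** The answer to a *sign query* at $x$ is a vector in $\{\pm1\}^n$. At a controller state it is $+1$ exactly when some action has positive residual. At an adversary state it is $+1$ exactly when all actions do. The answer is *accurate* if the estimate used satisfies $(1-\rho)P\le\hat P\le(1+\rho)P$. Different queries may use different estimates.

**Definition 3.** A *float* is a number $c\,2^{-j}$ with integers $|c|\le2^M$ and $0\le j\le E$. Let $X$ be the set of sums of at most $\lfloor\log_2n\rfloor+3$ floats. Each element of $X$ has a name of length

$$\ell_0=(\lfloor\log_2n\rfloor+3)\big(M+2+\lceil\log_2(E+1)\rceil\big).$$

**Definition 4.** A *barrier* is a pair $(h,b)\in\{\pm1\}\times X^n$. Its *excess* at $x$ in coordinate $i$ is $h(b_i-x_i)$. The vector $x$ *clears* the barrier if no excess is positive. An answer at $x$ *respects* the barrier if either all excesses are negative, or the answer equals $h$ in every coordinate of largest excess.

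### B. Barriers Around the Value

**Theorem 1.** There are $\underline b,\overline b\in X^n$ with $\underline b\ge V-4\eta$ and $\overline b\le V+4\eta$ such that every accurate answer, at every $x\in\mathbb R^n$, respects both $(+1,\underline b)$ and $(-1,\overline b)$.

A vector that clears both barriers is therefore within $4\eta$ of $V$. The proof uses three lemmas. The first is a quantitative form of [1, Theorem 1]; estimates of this kind also appear in [5].

**Lemma 1.** For all pure memoryless $\mu,\nu$ and all $s$,
$$|v_{\mu,\nu}(s)-\Pr\nolimits_{\mu,\nu}(s\models\varphi)|\le2\varepsilon np^{-n}\le\eta.$$

*Proof.* Draw an infinite path together with the stopping coins, and put $G=np^{-n}$. From any state, a BSCC is reached within $n$ steps with probability at least $p^n$. The expected time outside BSCCs is thus at most $G$. Since $\lambda\le\varepsilon$, the play stops there with probability at most $\varepsilon G$.

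Suppose the path has entered a BSCC with largest color $c$, and let $\lambda_*=\varepsilon^{\kappa-c}$. Cut the rest of the path after each visit to color $c$. Given the past, each segment contains in expectation at most $G$ visits to smaller colors. Each such visit stops the play with probability at most $\varepsilon\lambda_*$. Segment $j=0,1,\dots$ is reached before stopping with probability at most $(1-\lambda_*)^j$. Summing over $j$, the play stops at a smaller color with probability at most $\varepsilon G$.

Outside these two events, the play almost surely stops at the largest color of its BSCC. The payoff then equals the indicator of $\varphi$. ∎

The second lemma gives a Bellman inequality with room for relative errors. Let
$$\psi(t)=\min\{(1-\rho)^2t,\ (1+\rho)^2t\}.$$
This function is $4$-Lipschitz and satisfies $\psi(t)\le t$.

**Lemma 2.** Let $\mu^*$ be an optimal pure memoryless controller strategy. There is $f\in[0,1]^n$ with $f\ge V-2\eta$ such that, for every $(s,a)$ consistent with $\mu^*$,

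$$
\lambda(s)\,\psi\big(\chi(s)-f_s\big)+\big(1-\lambda(s)\big)\sum_{s'}P(s,a,s')\,\psi(f_{s'}-f_s)\ge0.\tag{3}
$$

*Proof.* Represent stopping by two absorbing terminals, of payoffs $0$ and $1$. Consider the following finite MDP. In each state, a minimizer chooses an action consistent with $\mu^*$. For every successor, including the terminal, it also chooses a multiplier from $\{(1-\rho)^2,(1+\rho)^2\}$. The transition probabilities are multiplied by these numbers and normalized.

Every step has a positive probability of absorption. Hence the least expected payoff $f$ satisfies the Bellman equations and is attained by a pure memoryless policy. Apply the Bellman inequality to action $a$, with the larger multiplier exactly on the successors of value below $f_s$. This gives (3).

To bound $f$, we use the forest formula [21, Chapter 6, §3]. Consider a finite chain that is absorbed almost surely and whose transition probabilities are proportional, row by row, to weights $\omega(s,u)$. A *forest* is a map $F$ from the nonabsorbing states to all states that has no cycle. Its weight is $\prod_s\omega(s,F(s))$. The probability of absorption at $u$ from $s$ is the total weight of the forests leading from $s$ to $u$, divided by the total weight of all forests.

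Let $\nu$ consist of the actions of the minimizing policy at adversary states. The multipliers change each forest weight of the chain for $(\mu^*,\nu)$ by a factor between $(1-\rho)^{2n}$ and $(1+\rho)^{2n}$. By Lemma 1,

$$f\ge\Big(\frac{1-\rho}{1+\rho}\Big)^{2n}v_{\mu^*,\nu}\ge v_{\mu^*,\nu}-4n\rho\ge V-2\eta.\qquad∎$$

The differences between coordinates of $f$ may lie on many scales. The third lemma preserves all of them with few bits per coordinate.

**Lemma 3.** Let $u\in[0,1]^n$ have coordinates that are multiples of $2^{-E}$. There is a vector $u'$, each coordinate a sum of at most $\lfloor\log_2n\rfloor+1$ floats, such that for all $i,j$,

$$|u'_i-u_i|\le\rho,\qquad |(u'_i-u'_j)-(u_i-u_j)|\le\rho\,|u_i-u_j|.$$

*Proof.* Any multiple $t\in[-1,1]$ of $2^{-E}$ has a float $\operatorname{fl}(t)$ within distance $2^{1-M}|t|$, obtained by keeping its $M$ leading bits.

For a nonempty set $I$ of coordinates, we recursively choose a representative and give each member a displacement. A singleton represents itself and has displacement $0$. Otherwise, sort $I$ by $u$ and split it at a largest gap into nonempty sets $I_1,I_2$, named so that $|I_2|\le|I_1|$. Let $i_1,i_2$ be their representatives. Make $i_1$ the representative of $I$, keep the displacements in $I_1$, and add $\operatorname{fl}(u_{i_2}-u_{i_1})$ to those in $I_2$.

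A displacement gains a float only when its set at least doubles in size. So in $I$ it has at most $\log_2|I|$ floats. Without rounding, these would sum to $u_i-u_{i_1}$. Each rounding error is at most $2^{1-M}\operatorname{diam}(I)$, where $\operatorname{diam}(I)=\max_Iu-\min_Iu$.

Apply this to all coordinates, with representative $i_0$, and add $\operatorname{fl}(u_{i_0})$ to obtain $u'$. Then $|u'_i-u_i|\le(\log_2n+1)2^{1-M}\le\rho$.

For $i\ne j$, let $I$ be the set whose split separates them. The split is at a largest gap, so $\operatorname{diam}(I)\le n|u_i-u_j|$. Larger sets move $i$ and $j$ equally. The error in their difference is therefore at most
$$2\log_2n\cdot2^{1-M}\,n\,|u_i-u_j|\le\rho\,|u_i-u_j|.\qquad∎$$

*Proof of Theorem 1.* Take $f$ from Lemma 2 and round it down to multiples of $2^{-E}$, obtaining $u$. Take $u'$ from Lemma 3 and set $\underline b=u'-\eta$. Then $\underline b\in X^n$ and
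$$\underline b\ge V-2\eta-2^{-E}-\rho-\eta\ge V-4\eta.$$

Suppose $(1-\rho)P\le\hat P\le(1+\rho)P$. Considering both signs of $u_{s'}-u_s$ gives

$$
\hat P(s,a,s')(\underline b_{s'}-\underline b_s)\ge P(s,a,s')\,\psi(u_{s'}-u_s)\ge P(s,a,s')\big(\psi(f_{s'}-f_s)-4\cdot2^{-E}\big).
$$

Also $\chi(s)-\underline b_s\ge\psi(\chi(s)-f_s)+\eta-\rho$. By (3) and (1), every pair consistent with $\mu^*$ satisfies

$$\operatorname{res}(\underline b;s,a)\ge\varepsilon^\kappa(\eta-\rho)-4\cdot2^{-E}>0.$$

Now let $s$ maximize $\underline b_s-x_s$, and suppose the maximum is nonnegative. Then $x_s\le\underline b_s$, and $x_{s'}-x_s\ge\underline b_{s'}-\underline b_s$ for all $s'$. By (2),
$$\operatorname{res}(x;s,a)\ge\operatorname{res}(\underline b;s,a)>0$$
for every consistent pair at $s$. The answer at $s$ is therefore $+1$.

For the upper barrier, repeat the construction with the players exchanged, the complementary objective, and payoff $1-\chi$. Lemma 1 still applies because the play stops almost surely. We get $b'\ge1-V-4\eta$, whose residuals for payoff $1-\chi$ are positive on all pairs consistent with an optimal adversary strategy.

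Set $\overline b=1-b'$, which costs one more float and so lies in $X^n$. Its residuals (2) are negative on those pairs. If $s$ maximizes $x_s-\overline b_s$ and the maximum is nonnegative, then $\operatorname{res}(x;s,a)\le\operatorname{res}(\overline b;s,a)<0$ for those pairs at $s$. The answer at $s$ is $-1$. ∎

## IV. Search in Near-Linear Memory

We now clear unknown barriers using sign queries. In this section the oracle is arbitrary and may be randomized or adaptive.

**Theorem 2.** Let $\ell\ge\max\{10^4,\ \ell_0+\log_2n\}$ be an integer, and let $r=96\ell^2+1$. There is a randomized algorithm that makes at most $2rn^5$ queries, uses $O(n\ell^4)$ bits and $2^{O(\ell^2)}$ time, and returns a vector in $X^n$. With probability at least $1-2^{-\ell}$, this vector clears every barrier that is respected by all answers received.

We first describe the algorithm and prove two lemmas.

### A. Construction

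The recursion has odd depth $D=2\lceil\log_\ell n\rceil-1\le\ell$. A call at depth $d$ receives the *proposals* $y^1,\dots,y^d\in\mathbb R^n$ of its ancestors. Its *offsets* and its *grid* are

$$O=\{0\}\cup\{b-y^j_i: b\in X,\ 1\le i\le n,\ 1\le j\le d\},\qquad Y=\{b-o: b\in X,\ o\in O\}.$$

An *expert* $e$ of this call consists of a sign $h\in\{\pm1\}$, a list of $8\ell$ *bids* $(i,b)\in\{1,\dots,n\}\times X$, and one *outside bid* $(0,o)$ with $o\in O$. Counted by their names, there are at most $2(1+\ell2^\ell)2^{8\ell^2}\le\exp(6\ell^2)$ experts.

For $y\in\mathbb R^n$ and $\sigma\in\{\pm1\}^n$, put $y_0=\sigma_0=0$ and define

$$U_e(y)=\max_{(i,b)}h(b-y_i),\qquad g_e(y,\sigma)=\min\{h\sigma_i:(i,b)\text{ attains this maximum}\}.$$

Both expressions include the outside bid. For all small $t>0$,

$$U_e(y+t\sigma)=U_e(y)-t\,g_e(y,\sigma).\tag{4}$$

Given positive weights $w_e$, call $y$ *balanced* if $\sum_ew_eg_e(y,\sigma)\le\frac18\sum_ew_e$ for every $\sigma$.

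**Algorithm 1: Search$(y^1,\dots,y^d)$.** The root call has $d=0$.

1. If $d=D$, return the coordinatewise median of $y^1,\dots,y^D$.
2. Otherwise give each expert weight $1$ and perform $r$ *probes*, each as follows.
   - Compute a proposal $y$ for the current weights by Lemma 4 below.
   - Let $x=\text{Search}(y^1,\dots,y^d,y)$ and query the oracle at $x$.
   - Set $\sigma_i=\operatorname{sgn}(x_i-y_i)$ if $x_i\ne y_i$. Otherwise let $\sigma_i$ be the oracle's answer in coordinate $i$.
   - Multiply each $w_e$ by $1+g_e(y,\sigma)/2$.
3. Take the coordinatewise median of the $r$ vectors $x$. Round each coordinate to a nearest point of $Y$ and return the result.

*Representation.* Every call returns a vector in its own $Y^n$. This takes $O(n\ell)$ bits, using pointers to the ancestors' proposals. Every proposal will be a *tree vector*: there is a rooted forest on $\{1,\dots,n\}$ such that $y_i\in Y$ at each root, and $y_i-y_j\in X-X$ whenever $j$ is the parent of $i$. The labeled forest also takes $O(n\ell)$ bits.

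A call stores the triples $(y,x,\sigma)$ of its own probes and erases them on return. It does not store weights, but recomputes them from these triples when needed.

*Arithmetic.* By following pointers, any stored coordinate can be listed as a signed sum of $O(nD)$ elements of $X$. Every comparison we need thus asks for the sign of a sum $\sum_kc_k2^{-j_k}$ whose terms can be listed repeatedly. Here the $c_k$ are integers, $\Sigma=\sum_k|c_k|\le2^{O(\ell)}$, and $0\le j_k\le2E$.

To find this sign, start with $z=0$. For $j=0,1,\dots,2E$, replace $z$ by $2z+\sum_{k:j_k=j}c_k$. Stop early if $|z|>\Sigma$, since the remaining terms cannot then change the sign. This is exact and needs $O(\ell)$ extra bits and $2^{O(\ell)}$ time.

### B. Balanced Proposals

**Lemma 4.** In $O(n\ell^3)$ bits and $2^{O(\ell^2)}$ time, one can compute a tree vector that is balanced with probability at least $1-2^{-7\ell}$.

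*Proof.* Draw $K=c_0n\ell$ experts independently in proportion to their weights, where $c_0$ is a large absolute constant. Up to a common power of two, the weights are integers at most $3^r$. Each draw can therefore be made by enumerating the experts with $O(\ell^2)$-bit counters.

There are $2^{O(n\ell)}$ pairs consisting of a tree vector $y$ and a sign vector $\sigma$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-7\ell}$ the sample mean of $g_e(y,\sigma)$ is within $1/16$ of its weighted mean for all these pairs.

Add $2n$ further experts. For each $i$ and each sign, take the expert with outside bid $(0,0)$ and all other bids $(i,0)$. Their functions $U_e$ sum to $\|y\|_1$. Let $\Phi$ be the sum of $U_e$ over all $K+2n$ experts. Each $U_e$ is bounded below, so the minimizers of $\Phi$ form a nonempty bounded set.

At a minimizer, (4) gives $\sum_eg_e(y,\sigma)\le0$ for every $\sigma$. The mean over the $K$ sampled experts is then at most $2n/K\le1/16$. It remains to find a minimizer that is a tree vector.

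Introduce a variable $u_e$ for each expert, whose sign we denote by $h_e$. With $y_0=0$, minimizing $\Phi$ is the linear program

$$\min\sum_eh_e(y_0-u_e)\quad\text{subject to}\quad h_e(u_e-y_i)\le-h_eb\ \text{ for every bid }(i,b)\text{ of }e.$$

These are difference constraints. The program is the dual of an uncapacitated minimum-cost flow problem with $O(n\ell^2)$ arcs and integer supplies totaling at most $K+2n$. Successive shortest paths solve that problem in at most $K+2n$ augmentations. The optimal solutions of our program are the feasible potentials of the final residual network with $y_0=0$ [22, Chapter 9].

Every node of that network is reachable from node $0$. Otherwise the potentials of the unreachable nodes could be raised without bound, contradicting boundedness. Hence shortest-path distances from $0$ are optimal. Each arc of a shortest-path tree gives an equation $u_e=y_i-b$. Eliminating the expert nodes shows that $y$ is a tree vector.

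All shortest paths can be computed by Bellman–Ford with only parent pointers stored. The label of a node is taken to be the length of its current parent path. Since there are no negative cycles, a strict improvement keeps the pointers acyclic and increases no label. The usual bound on the number of passes therefore holds, and labels are compared by the sign procedure above. The sampled experts and the integer flows occupy $O(n\ell^3)$ bits. ∎

### C. Correctness

**Lemma 5.** If all proposals in a run are balanced, the output clears every barrier that is respected by all answers.

*Proof.* Fix the run and such a barrier $(h,b)$. For the analysis only, we assign to each call positive *masses* on the coordinates and a *threshold* $\tau\ge0$ with $h\tau\in O$. The root has unit masses and threshold $0$.

Consider a probe with proposal $y$ in a call with threshold $\tau$, and put $d_i=h(b_i-y_i)$. Let $\theta$ be the largest number such that $\{i:d_i\ge\theta\}$ carries at least a fraction $1/(4\ell)$ of the call's mass. Give the child the threshold $\tau'=\max\{\tau,\theta\}$. Since $\theta$ is one of the $d_i$, the number $h\tau'$ is an offset of the child.

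The child's masses are those of the parent, multiplied by $4\ell$ on $\{i:d_i>\tau'\}$. That set carries less than a fraction $1/(4\ell)$ of the mass, so the total at most doubles. Call the probe *light* if $\tau'=\tau$ and *heavy* otherwise.

We prove, from the leaves upward, that the output of every call has all excesses at most its threshold. At the root, this is the lemma.

*Leaves.* Suppose the median has excess above the leaf's threshold in coordinate $i$. Then so do at least $(D+1)/2$ of the proposals on its path. Thresholds never decrease along the path, so each of these proposals multiplied the mass of $i$ by $4\ell$. That mass is therefore at least $(4\ell)^{(D+1)/2}\ge2^{D+1}n$. But the total mass is at most $2^Dn$, a contradiction.

*Internal calls.* In each probe, the child's output $x$ has all excesses at most $\tau'$, by induction. We claim that

$$d_i\ge\tau'\quad\Longrightarrow\quad\sigma_i=h.\tag{5}$$

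Indeed, $h(x_i-y_i)=d_i-h(b_i-x_i)\ge0$. If this quantity is positive, then $\sigma_i=h$ by definition. If it is zero, the excess of $x$ in coordinate $i$ equals $\tau'$. It is then largest and nonnegative, so the oracle answers $h$ there.

Now draw a random expert with sign $h$, outside bid $(0,h\tau)$, and bids $(i,b_i)$ for $8\ell$ coordinates chosen independently in proportion to the call's masses. The run stays fixed during this draw.

In a light probe, every maximizing bid is either the outside bid or has $d_i\ge\tau'$. So $g_e\ge0$ by (5).

In a heavy probe, some chosen coordinate has $d_i\ge\tau'>\tau$ with probability at least $1-(1-\frac1{4\ell})^{8\ell}\ge1-\exp(-2)$. In that case $g_e=1$ by (5). The expectation of $\ln(1+g_e/2)$ is thus at least
$$(1-\exp(-2))\ln\tfrac32-\exp(-2)\ln2>\tfrac14.$$

If $k$ probes are heavy, some expert therefore ends with $\ln w_e\ge k/4$. On the other hand, balance means that each probe multiplies the total weight by at most $1+1/16$. Hence $k/4\le6\ell^2+r/16$, which gives $k<r/2$.

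A strict majority of the probes are thus light, and their vectors $x$ have all excesses at most $\tau$. So does the median. In coordinate $i$, this says that the median lies weakly on a prescribed side of the point $b_i-h\tau\in Y$. Rounding to a nearest point of $Y$ preserves that property. ∎

*Proof of Theorem 2.* Since $\ell\ge10^4$, we have $r\le\ell^{5/2}$. Also $D\le2\log_\ell n+1$. The number of probes, and hence of queries, is at most
$$2r^D\le2rn^5\le2^{6\ell}.$$
By Lemma 4, all proposals are balanced except with probability at most $2^{-\ell}$. Lemma 5 then applies. The grid of the root is $X$.

At most $D+1$ calls are active at once. Each stores at most $r$ triples of $O(n\ell)$ bits. Together with Lemma 4, this gives the memory and time bounds. ∎

## V. Learning Optimal Strategies

Theorems 1 and 2 estimate the value. We obtain a strategy by repeatedly halving the controller's action sets.

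Let $J=n\lceil\log_2|A|\rceil$, and let $\eta$ be the largest power of two that is at most $\delta/(16J)$. Use the parameters (1), and set

$$
\begin{aligned}
\ell&=\max\{10^4,\ \ell_0+\lceil\log_2(4\Lambda)\rceil\}, & r&=96\ell^2+1,\\
Z&=4Jrn^6|A|, & N&=\Big\lceil\frac{3\ln(4nZ/\beta)}{p\rho^2}\Big\rceil.
\end{aligned}
$$

The procedure **Estimate** runs Algorithm 1 on a given game and answers each query one state-action pair at a time. For each pair it draws $N$ fresh samples and counts the successors. It computes the sign of (2) from the empirical frequencies, updates the answer at that state, and erases the counts.

**Algorithm 2: Model-free learning for LTL tasks.**

1. Start with the game $\mathcal H=\mathcal G^\times$.
2. While some controller state of $\mathcal H$ has more than one action:
   - Split its ordered action list into two halves. Let $\mathcal H_1$ and $\mathcal H_2$ be the games that keep only the first or the second half.
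   - Compute $x=\text{Estimate}(\mathcal H)$ and $x'=\text{Estimate}(\mathcal H_1)$.
   - If $x'\ge x-8\eta$, replace $\mathcal H$ by $\mathcal H_1$. Otherwise replace it by $\mathcal H_2$.
3. Return the only remaining controller strategy $\mu$.

**Theorem 3 (main theorem).** For every SG, every LTL task and all $p,\delta,\beta\in(0,1)$, Algorithm 2 uses

$$\tilde O\!\left(\frac{n^{11}|A|}{p\,\delta^2}\right)\text{ samples},\qquad O(n\log^8\Lambda)\text{ bits},\qquad 2^{O(\log^4\Lambda)}\text{ time}.$$

If $p\le p_{\min}$, then with probability at least $1-\beta$ its pure memoryless output satisfies $V_\mu(s)\ge V(s)-\delta$ at every product state $s$.

*Proof.* There are at most $J$ halvings and $2J$ searches. Each search makes at most $2rn^5$ queries, and each query uses at most $n|A|$ batches of $N$ samples. The number of batches is thus at most $Z=\tilde O(n^7|A|)$. Here we used that $M$ and $\log E$ are $O(\log\Lambda)$, so that $\ell=O(\log^2\Lambda)$. Since $1/\rho=\tilde O(n^2/\delta)$, we have $N=\tilde O(n^4/(p\delta^2))$. This proves the sample bound.

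The remaining actions form one interval per state, which takes $O(n\log|A|)$ bits in total. The counts of one batch take $O(n\log N)$ bits. Each $\lambda(s)$ is a power of two that is at least $2^{-E}$, so $N$ times (2) is a sum to which the sign procedure of Section IV applies. Theorem 2 now gives the memory and time bounds.

Assume $p\le p_{\min}$. By the multiplicative Chernoff bound, a given nonzero probability is estimated with relative error above $\rho$ with probability at most $2\exp(-\rho^2pN/3)\le\beta/(2nZ)$. Zero probabilities are estimated exactly. All answers are therefore accurate except with probability at most $\beta/2$. The searches fail with total probability at most $2J\cdot2^{-\ell}\le\beta/2$.

Suppose neither failure occurs. Theorem 1 holds with the same parameters in every game obtained by deleting actions. By Theorem 2, each estimate is then within $4\eta$ of the value of its game at all states.

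Consider one halving. If the test passes, then
$$V^{\mathcal H_1}\ge x'-4\eta\ge x-12\eta\ge V^{\mathcal H}-16\eta.$$
If it fails at a state $s$, then
$$V^{\mathcal H_1}(s)\le x'_s+4\eta<x_s-4\eta\le V^{\mathcal H}(s).$$
In that case a pure memoryless strategy that is optimal from all states of $\mathcal H$ must use the second half, so $V^{\mathcal H_2}=V^{\mathcal H}$.

The total loss is at most $16J\eta\le\delta$ at every state, and the value of the final game is $V_\mu$. ∎

The factor $|A|/(p\delta^2)$ is necessary for small $p,\delta,\beta$. Take a single decision state whose actions loop with probability $1-3p$ and otherwise toss a nearly fair coin between an accepting and a rejecting sink. This is best-arm identification, which needs $\Omega(|A|/\delta^2)$ tosses in expectation [23], and each toss costs $1/(3p)$ samples on average. The memory bound is within a polylogarithmic factor of the $\Omega(n)$ bits that can be needed just to hold a strategy.

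**Corollary 1.** For $j=2,3,\dots$, run Algorithm 2 with $p=\delta=1/j$ and $\beta=1/j^2$. For every SG and every LTL task, almost surely all but finitely many outputs are exactly optimal. Stage $j$ uses $O(n\log^8(n|A|j))$ bits and a number of samples polynomial in $n$, $|A|$ and $j$.

*Proof.* The resource bounds of Theorem 3 hold even when $p>p_{\min}$, so every stage ends. There are finitely many pure memoryless strategies. Hence there is $\delta_0>0$ such that any of them with $V_\mu\ge V-\delta_0$ is optimal. Once $1/j\le\min\{p_{\min},\delta_0\}$, stage $j$ returns an optimal strategy except with probability at most $1/j^2$. The Borel–Cantelli lemma completes the proof. ∎

## VI. Case Study: The Limits of Reward Design

Lazy color generation [1] shortens the horizon in games that need few colors. We show that no further refinement of this kind gives a short horizon in general.

A *color-driven scheme* reads the colors of a play. After each color it either continues or stops with a payoff in $[0,1]$. It may use arbitrary memory and randomness, both visible to the players. It has *horizon* $H$ if, on every infinite color sequence, it reads at most $H$ colors in expectation. The product and lazy multilevel games of [1] are of this form, as are the reductions in [2] and [5].

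**Theorem 4.** For every $\kappa\ge2$ there are two games with at most $\kappa+1$ states, colors in $\{0,\dots,\kappa-1\}$ and $p_{\min}\ge1/3$ that have the following property. If the max-min payoff of a color-driven scheme is within $1/4$ of $V$ in both games, then its horizon is at least $2^{\kappa-2}$.

*Proof.* For $d\in\{\kappa-2,\kappa-1\}$, the game $\mathcal G_d$ starts at a hub of color $0$. For each $c=0,\dots,d$, it has a state $c$ of color $c$ that returns to the hub.

For each nonnegative $j\in\{d-1,d-3,\dots\}$, the hub has an action leading to $j$ with probability $2/3$ and to $j+1$ with probability $1/3$. If $d$ is even, one more action leads surely to state $0$. The adversary owns the hub when $d$ is odd, and the controller owns it when $d$ is even.

The largest outcome of every action has the parity of $d$. Almost surely, so does the largest color seen infinitely often. Thus $V=1$ for odd $d$ and $V=0$ for even $d$.

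The outcome sets of the actions partition $\{0,\dots,d\}$. By randomizing, the owner of the hub can make successive outcomes independent, with probabilities proportional to $2^{-c}$. Let $\alpha_d$ be the scheme's expected payoff under this strategy. The max-min payoff is at most $\alpha_d$ for odd $d$ and at least $\alpha_d$ for even $d$. The assumed accuracy therefore forces $|\alpha_{\kappa-1}-\alpha_{\kappa-2}|\ge1/2$.

Generate the color sequence for $d=\kappa-1$. Replacing each occurrence of $\kappa-1$ by an independent outcome for $d=\kappa-2$ produces the other sequence. Run the scheme on both with the same internal randomness. The payoffs agree unless it reads color $\kappa-1$ in the first.

Each position has that color with probability at most $2^{1-\kappa}$, independently of whether the scheme reaches the position. Summing over positions gives $|\alpha_{\kappa-1}-\alpha_{\kappa-2}|\le H2^{1-\kappa}$. Hence $H\ge2^{\kappa-2}$. ∎

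Under pure memoryless strategies, every recurrent state of these games has mean return time at most $6$, so the obstruction is not slow mixing. Moreover, $t$ rounds of value iteration from a constant vector in $[0,1]$ evaluate a scheme of horizon at most $t$. Even exact value iteration thus needs exponentially many rounds on one of these games, under any color-driven rewards. Algorithm 2 uses a number of samples polynomial in $\kappa$, both to estimate their values and to return a strategy.

## VII. Conclusions

Every LTL task in a turn-based SG can be learned with polynomially many samples and memory near-linear in the number of product states. This replaces the asymptotic guarantee of [1] by a finite bound that does not depend on the number of colors or on any time scale of the game. It also gives convergence to exactly optimal strategies without a tuned parameter.

The result is theoretical. The exponent of $n$ and the constants are large, and the running time is quasi-polynomial rather than polynomial. Without a simulator, the cost of reaching each state-action pair multiplies the sample bound.
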